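\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}

\title{What Ensemble Enrichment is Worth:\\ Forward Calls versus Exact Posterior Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble enrichment creates new particles from existing ones in order to save evaluations of the forward model in Bayesian inference. Its accuracy is naturally stated for ensembles of exact posterior samples, which a sampler started from the prior does not have. We determine what such a guarantee is worth, for arbitrary priors, forward models and enrichment schemes, on average over data from the model. Let $H$ measure the information in the data, so that importance sampling may need $e^{H}$ forward calls. First, suppose that a scheme without forward calls learns the posterior at every noise level from $n$ exact samples. Then $n\operatorname{poly}(H)$ forward calls and no samples suffice. No mixing, stability or size condition is imposed. For forward models of finite precision the converse holds too, so forward calls and exact posterior samples are polynomially equivalent resources. Second, suppose that a scheme calls the forward model and has error $n^{-\alpha}$ on $n$ exact samples. Then the optimal cost of sampling from scratch is polynomial for $\alpha>1$, equals $\exp\Theta(\sqrt{H\log H})$ for $\alpha=1$, and equals $\exp((\log(1/\alpha)+o(1))H/\log H)$ for $\alpha<1$. The lower bounds hold for all adaptive randomized algorithms. All costs count forward calls, not arithmetic operations.
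\end{abstract}

\section{Introduction}

Let an unknown parameter $y$ in a Polish space $E$, for instance $\R^D$, be observed through
\begin{equation}\label{eq:ip}
\Delta=\G(y)+\eta,\qquad \eta\sim\mathcal N(0,I_K),
\end{equation}
where $\G\colon E\to\R^K$ is measurable and the noise covariance has been absorbed into $\G$. A prior $\mu_0$ leads to the posterior
\[
\mu_*(\mathrm dy)\propto\exp\bigl(-\tfrac12|\Delta-\G(y)|^2\bigr)\,\mu_0(\mathrm dy).
\]
An evaluation of $\G$, called a \emph{forward call}, often means solving a differential equation. We ask how many forward calls are needed to sample from $\mu_*$.

Eigel, Gruhlke and Sommer \cite{EGS} proposed two devices to lower this number. \emph{Ensemble enrichment} builds a large ensemble from a small one, for example by perturbing particles or by fitting a transport map to them. A \emph{homotopy} leads the ensemble from a simple measure to the posterior. Their analysis of enrichment concerns linear forward models, and their homotopy theorem assumes local convergence of the underlying Langevin dynamics \cite{ALDI}. They leave the repeated fitting of transport maps to future work.

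The basic difficulty is circularity. Statistics provides many procedures that turn \emph{exact} samples into further samples, also for multimodal distributions. Inside a sampler, such a procedure is fed with its own earlier output. A region that is lost once may never be found again, and an error that doubles at every stage soon destroys the ensemble. We therefore study the following question.

\begin{quote}
\emph{If enrichment works on exact posterior samples, can the posterior be sampled from scratch with few forward calls?}
\end{quote}

We answer it without any assumption on how the scheme operates. The answer depends on whether the scheme needs the forward model to produce new particles. If it does not, the answer is yes. If it does, there are three regimes, separated by the error rate $1/n$.

\subsection{Related work}

Importance sampling from the prior needs a sample size exponential in the relative entropy of the posterior \cite{CD}. Guarantees for homotopy methods usually replace this cost by conditions on the dynamics or the path. Examples are a bounded Wasserstein action \cite{GTC}, or mixing within modes together with a lower bound on the mode weights \cite{LS}. Without such conditions, tempered Langevin dynamics can be exponentially slow \cite{CKSV}. For worst-case targets, even a perturbed mixture of two Gaussians requires exponentially many queries \cite{GLR}. Fitting transport maps along a homotopy is an established method \cite{AMD,SWM}, and its effect on mode collapse has been studied for Gaussian mixtures \cite{FLG}.

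Two works are closest to ours. Koehler, Lee and Vuong \cite{KLV} show that a Markov chain with few slow eigenvalues produces accurate new samples when it is started from exact ones. This is an enrichment guarantee of the kind that we take as a hypothesis. Xun, Gupta and Price \cite{XGP} add noise to the data, remove it gradually, and bound the error on average over the data. They treat linear forward models with globally or locally log-concave priors. We use the same path and the same error criterion. The path is a form of stochastic localization \cite{Eldan,EM}. That Bayesian updates do not increase errors on average is a known principle in filtering \cite{BK}.

Enlarging an exact sample is studied under the name sample amplification \cite{AGHSV}. In general, learnability from exact samples does not imply learnability from corrupted ones \cite{BBKL}. We avoid this obstruction by combining two known ideas. A sample can be encoded by its index in a pool of reference samples \cite{HJMR}. A learner can be made robust by running it on all possible inputs and selecting among the outputs \cite{ABHLMP,HKLM}. Our selection step is priority sampling \cite{DLT}. We are not aware of a published reduction from posterior sampling to an arbitrary learning or enrichment procedure, or of a published lower bound for such reductions.

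\subsection{Contribution}

The quantity $H$ is defined in \eqref{eq:H}, $\delta$ is the total variation error, and $\widetilde O$ hides logarithmic factors.

\begin{itemize}
\item Every \emph{free} enrichment scheme that reaches accuracy $\delta/\widetilde O(H)$ from $n$ exact samples, at all noise levels, yields a sampler with $\widetilde O(nH^3/\delta)$ forward calls (Theorem~\ref{thm:free}). The scheme may be an arbitrarily large generative model and may behave arbitrarily on inexact input. The dimension, the regularity of $\G$ and the number of modes enter only through $n$.

\item For every class of forward models of finite precision, the number of forward calls needed to learn the posteriors is polynomially equivalent to the number of exact samples needed to learn them (Corollary~\ref{cor:equiv}).

\item For \emph{interacting} schemes with error $n^{-\alpha}$ we prove a sharp trichotomy (Theorem~\ref{thm:tri}). Any polynomial rate gives a cost of $e^{o(H)}$, but only rates faster than $1/n$ guarantee a polynomial cost. For $\alpha<1$ we find the leading constant of the exponent.
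\end{itemize}

\section{Methodology}\label{sec:method}

We assume $\int|\G|^2\,\mathrm d\mu_0\le V$ for a known $V\ge e$ and put
\begin{equation}\label{eq:H}
H=\tfrac K2\log V .
\end{equation}
Thus $H\ge K/2$, and the mutual information between parameter and data is at most $2H$.

An algorithm knows $\mu_0$, $K$, $V$ and the data. It accesses $\G$ only through forward calls. All other measurable operations are free. The true parameter $Y$ has law $\mu_0$, and $\Delta=\G(Y)+\eta$. The \emph{error} of a sampler with output $X$ is
\[
\E\,\TV\bigl(\mathrm{Law}(X\mid\Delta),\mu_*\bigr).
\]
We write $\mu(f)=\int f\,\mathrm d\mu$, and $C$ denotes absolute constants.

\paragraph{Stage I: A homotopy of posteriors.}
Draw a Brownian bridge $(\beta_s)_{s\in[0,1]}$ in $\R^K$ and set $Z_s=s\Delta+\beta_s$. Then $Z_1=\Delta$, and $Z_s-s\G(Y)$ is a Brownian motion independent of $Y$. Define
\[
f_s=\exp\bigl(\langle Z_s,\G\rangle-\tfrac s2|\G|^2\bigr),\qquad c_s=\mu_0(f_s),\qquad \mu_s=\frac{f_s}{c_s}\,\mu_0 .
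\]
The path $(\mu_s)$ joins the prior to $\mu_1=\mu_*$. Its potential is the linear homotopy of \cite{EGS}, started from the prior, plus the random term $-\langle\beta_s,\G\rangle$. One forward call evaluates $f_s$ at one point.

Let $\F_s$ be generated by $(Z_r)_{r\le s}$ and all random numbers of the algorithm other than the bridge. By Bayes' rule, $\mu_s=\mathrm{Law}(Y\mid\F_s)$. Hence $\mu_s$ is itself a posterior, for the noise variance $1/s$. At level $s$ our algorithms use only $\F_s$ and do not look at $\Delta$.

\begin{lemma}[Weights]\label{lem:w}
Let $0\le s<s'\le1$ and $w=(f_{s'}/c_{s'})/(f_s/c_s)$, so that $\mu_{s'}=w\mu_s$.
\begin{enumerate}[label=(\roman*)]
\item Every $\F_s$-measurable random measure $\sigma\ge0$ satisfies $\E\,\sigma(w)=\E\,\sigma(E)$. Moreover, $\E\,\mu_{s'}(w>t)=\Prob(w(Y)>t)$ for all $t$.
\item If $s=0$, then $\Prob(w(Y)>2)\le\sqrt{s'V}$. If in addition $s'=1/V$ and $|\G|^2\le V$ everywhere, then $\E\,w(Y)\le e^4$.
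\item If $s>0$, $p\ge1$ and $s'/s\le1+1/(16Kp^2)$, then $\Prob(w(Y)>3)\le2e^{-p}$.
\item If $s>0$ and $a=\frac K2\log(s'/s)$, then for $0<\theta\le\frac12$ and $\lambda>0$,
\[
\Prob\bigl(\log w(Y)>(1+2\theta)a+\lambda/\theta\bigr)\le e^{-\lambda}.
\]
\end{enumerate}
\end{lemma}

\paragraph{Stage II: Enrichment and selection.}
At each switch point of the homotopy we enrich the ensemble and then select particles for the next level. Since $c_s$ is unknown, the selection uses ranks. Let $q$ be a probability measure and let $0<r<\infty$ hold $q$-almost everywhere. To \emph{select $m$ out of $B>m$ particles from $q$ with weight $r$}, draw independent $X_i\sim q$ and $U_i\sim\mathrm{Unif}(0,1)$ for $i\le B$. Keep the $m$ particles with the largest priorities $r(X_i)/U_i$, listed in the order of their indices. Let $\tau$ be the $(m+1)$-th largest priority.

\begin{lemma}[Selection]\label{lem:sel}
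Given $\tau$, the selected particles are i.i.d.\ with law proportional to $\min(r,\tau)\,q$. Let $\pi(t)=q(\min(r/t,1))$. If $B\pi(t)\ge4m$, then $\Prob(\tau\le t)\le e^{-m}$. If $B\pi(t)\le m/8$, then $\Prob(\tau>t)\le e^{-m}$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Ensemble enrichment}

We describe a scheme by the law of the particles that it creates. An \emph{exact ensemble at level $s$} consists of $X_1,\dots,X_n$ that are i.i.d.\ with law $\mu_s$ given $Z_s$. For $M\ge1$ define
\[
d_M(\mu,q)=\sup_A\bigl(\mu(A)-Mq(A)\bigr)\in[0,1].
\]
Then $d_1=\TV$. For larger $M$, a small value of $d_M$ only says that $q$ is a usable proposal for most of $\mu$.

\subsection{Free schemes}

\begin{definition}\label{def:free}
A \emph{free scheme} is a known measurable map that assigns a probability measure $\En(s,z,y_1,\dots,y_n,\omega)$ on $E$ to a level, a data vector, $n$ particles and an independent random seed. It is \emph{$(n,M,\varepsilon)$-accurate} for $\G$ if, for every $s\in(0,1]$ and an exact ensemble at level $s$,
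\[
\E\,d_M\bigl(\mu_s,\En(s,Z_s,X_1,\dots,X_n,\omega)\bigr)\le\varepsilon .
\]
\end{definition}

The random kicks, the diffusion propagation and the generalized transport of \cite{EGS} are free schemes, and so is every density estimator. The definition requires nothing for inexact ensembles.

\subsection{Interacting schemes}

\begin{definition}\label{def:int}
Fix $\kappa\ge1$. An \emph{interacting scheme} is a randomized algorithm that receives $(s,z,y_1,\dots,y_n)$, makes at most $\kappa n^\kappa$ forward calls and returns one particle. Let $\nu$ be the law of that particle given the input. The scheme has \emph{order $\alpha>0$} for $\G$ if
\[
\E\,\TV(\nu,\mu_s)\le\kappa n^{-\alpha}
\]
whenever the input is $(s,Z_s)$ with an exact ensemble of size $n\le e^H$ at a level $s\in(0,1]$.
\end{definition}

Forward slicing \cite{EGS}, which propagates the ensemble with a discretized Langevin dynamics, is of this type if forward calls also return derivatives. Our upper bound is unaffected by such additional information. Estimating the weights of separated modes from $n$ particles typically gives the order $\alpha=1/2$.

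\section{Theoretical Foundations}

\subsection{Free enrichment gives polynomial cost}

We never apply the scheme to the current ensemble, whose errors it might amplify. We apply it to all tuples from a large pool of prior samples, at which $\G$ is not evaluated. The ensemble only serves to choose among the results.

\begin{definition}[Sampler built from a free scheme]\label{def:alg}
Let $n,M\in\mathbb N$ and $0<\varepsilon\le1/3$. Put
\begin{gather*}
p=\log(1/\varepsilon),\qquad u=\varepsilon/n,\qquad W=2e^{2H}u^{-2K-2},\qquad P=\lceil W/u\rceil,\\
v=n\log P,\qquad m=\lceil v/\varepsilon\rceil,\qquad B=3072\,Mm .
\end{gather*}
The switch points are $s_0=0$ and $s_\ell=(1+1/(16Kp^2))^{\ell-L}$ for $1\le\ell\le L$, where $L$ is minimal with $s_1\le\varepsilon^2/V$. We abbreviate the index $s_\ell$ to $\ell$.

Draw a seed $\omega$ and independent $\xi_{ij}\sim\mu_0$ for $i\le n$ and $j\le P$. The candidates at level $\ell$ are
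\[
\Q_\ell=\bigl\{\En(s_\ell,Z_\ell,\xi_{1j_1},\dots,\xi_{nj_n},\omega):\ j_1,\dots,j_n\le P\bigr\}.
\]
In each candidate, replace the part singular to $\mu_0$ by a multiple of $\mu_0$ of the same mass. This does not increase $d_M(\mu_\ell,\cdot)$. We identify candidates with jointly measurable versions of their $\mu_0$-densities. Start with $q_0=1$ and $t_0=1$. For $\ell=1,\dots,L$, repeat two steps.
\begin{itemize}[leftmargin=4.5em]
\item[(Step 1)] Select $m$ out of $B$ particles from $q_{\ell-1}$ with weight $f_\ell/q_{\ell-1}$. Set $t_\ell=\tau/192$.
\item[(Step 2)] Choose $q_\ell\in\Q_\ell$ to minimize the number of selected particles at which $f_\ell>t_\ell q_\ell$.
\end{itemize}
The result is the rejection sampler that proposes from $q_L$ and accepts with probability $\min(1,f_L/(t_Lq_L))$. Let $\rho_*$ be the law of its accepted particles.
\end{definition}

\begin{theorem}[From exact samples to forward calls]\label{thm:free}
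Let $\En$ be $(n,M,\varepsilon)$-accurate for $\G$, and put $\delta=CH\varepsilon\log^3(1/\varepsilon)$. The construction in Definition~\ref{def:alg} makes at most
\[
C\,M\,n\,H^2\varepsilon^{-1}\log^4(n/\varepsilon)=\widetilde O\bigl(MnH^3/\delta\bigr)
\]
forward calls and achieves $\E\,\TV(\rho_*,\mu_*)\le\delta$. With probability at least $1-\delta$, the resulting sampler accepts at a rate of at least $1/(256M)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:free}.
\end{proof}

The theorem has a converse. Fix $\mu_0$, $K$, $V$ and any class $\mathfrak G$ of forward models. Let $S(\varepsilon)$ be the least $n\ge1$ such that one free scheme is $(n,1,\varepsilon)$-accurate for all $\G\in\mathfrak G$. Let $F(\delta)$ be the least $T$ such that one algorithm, given $(s,Z_s)$ and $T$ forward calls, returns a probability measure $q$ with $\E\,\TV(q,\mu_s)\le\delta$ for all $\G\in\mathfrak G$ and $s\in(0,1]$. Both quantities refer to the same task. The first pays with exact samples, and the second with forward calls.

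\begin{corollary}[Equivalence of the two resources]\label{cor:equiv}
Let $0<\delta\le1/2$ and $\varepsilon=c\,\delta/(H\log^3(4H/\delta))$, where $c>0$ is a small absolute constant. Then
\[
F(\delta)\le\widetilde O\bigl(S(\varepsilon)\,(H^3/\delta+H/\delta^2)\bigr).
\]
If all $\G\in\mathfrak G$ take values in a common set of $2^b$ points, then also
\[
S(4\delta)\le C\,(1+b\,F(\delta))/\delta^2 .
\]
\end{corollary}

\begin{proof}
We use the minimum distance estimate \cite[Chapter 6]{DL}. Given a finite family $\Q$ of probability measures and $k$ independent samples from any $\rho$, it selects $\hat q\in\Q$ with
\begin{equation}\label{eq:mde}
\E\,\TV(\hat q,\rho)\le3\min_{q\in\Q}\TV(q,\rho)+C\sqrt{\log(2|\Q|)/k}.
\end{equation}

For the first bound, generate $(Z_r)_{r\le s}$ from $Z_s$ by a bridge. Run Definition~\ref{def:alg} with $M=1$ and the switch points $\min(s_\ell,s)$, omitting repetitions. Appendix~\ref{app:free} uses only upper bounds on the step sizes, so the theorem holds with $\mu_s$ in place of $\mu_*$. Let $k=\lceil v/\delta^2\rceil$ and make $1024k$ further proposals. Except with probability $\delta+e^{-k}$, at least $k$ are accepted, and these are i.i.d.\ with law $\rho_*$. Apply \eqref{eq:mde} to the last candidate family. By \eqref{eq:II} below, its best member is within $4\varepsilon$ of $\mu_s$ on average. Hence $\E\,\TV(\hat q,\mu_s)\le C\delta$, and it remains to rescale $\delta$.

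For the second bound, fix $(s,Z_s)$ and the seed of an algorithm with $T=F(\delta)$ calls. Running it on all possible answer sequences gives at most $2^{bT}$ measures without any forward call. The true output is among them. Now apply \eqref{eq:mde} to an exact ensemble.
\end{proof}

\begin{remark}
For forward models with $2^b$ values, Theorem~\ref{thm:free} also covers schemes that make $T$ forward calls while fitting, as long as new particles are then free. Enumerating the answers increases $v$ by at most $bT$. If the data come from a law with density at most $\Lambda$ with respect to the model, all error bounds grow by at most the factor $\Lambda$.
\end{remark}

\subsection{A trichotomy for interacting enrichment}

Fix $\alpha>0$, $\kappa\ge9$ and $0<\delta\le0.9$. Let $T(H)$ be the least $T$ with the following property. For every prior, all $K,V$ satisfying \eqref{eq:H} and every interacting scheme, some sampler with at most $T$ forward calls has error at most $\delta$ for all $\G$ with $|\G|^2\le V$ for which the scheme has order $\alpha$.

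\begin{theorem}[Optimal cost]\label{thm:tri}
As $H\to\infty$,
\[
\log T(H)=
\begin{cases}
O(\log H), & \alpha>1,\\[2pt]
\Theta\bigl(\sqrt{H\log H}\bigr), & \alpha=1,\\[2pt]
\bigl(\log(1/\alpha)+o(1)\bigr)\,H/\log H, & \alpha<1 .
\end{cases}
\]
The lower bounds hold already for $K=1$.
\end{theorem}

\begin{proof}
The lower bounds are proved in Appendix~\ref{app:lower}. We prove the upper bounds here.

\emph{The sampler.} Let $L\ge2$ and $0<\theta\le1/2$. Put $s_0=0$ and $s_\ell=V^{-(L-\ell)/(L-1)}$ for $1\le \ell\le L$. Let $a=H/(L-1)$ and $\gamma=\lceil6\kappa L/\delta\rceil$. Choose ensemble sizes with
\[
e^H\ge n_1\ge\dots\ge n_L\ge\gamma,\qquad n_{\ell-1}^\alpha\ge\gamma\,n_\ell\quad(2\le\ell\le L).
\]
Set $\lambda=\log(\gamma n_1)$ and $\log W=(1+2\theta)a+\lambda/\theta+4$. By Lemma~\ref{lem:w}(ii) and (iv), the weight $w_\ell$ from level $\ell-1$ to level $\ell$ satisfies
\[
\Prob(w_\ell(Y)>W)\le1/(\gamma n_1).
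\]
Let $\nu_0=\mu_0$. At stage $\ell$, select $n_\ell$ out of $\lceil8Wn_\ell\rceil$ particles from $\nu_{\ell-1}$ with weight $f_\ell/f_{\ell-1}$. Let $\nu_\ell$ be the output law of the scheme on this ensemble, sampled by independent runs. At the end, return the first selected particle of stage $L$.

\emph{One stage.} Suppose that the ensemble of stage $\ell-1$ is exact. Condition on it and on the data up to $s_\ell$, and put
\[
D=|\nu_{\ell-1}-\mu_{\ell-1}|(w_\ell)+\mu_\ell(w_\ell>W).
\]
Lemma~\ref{lem:w}(i) gives $\E D\le2\kappa n_{\ell-1}^{-\alpha}+1/(\gamma n_1)$. The first term is absent for $\ell=1$, and it does not depend on the step size.

Rescaling the weight does not affect the selection, so we may take it to be $w_\ell$. For every $t\ge W$, the measure $|\min(w_\ell,t)\nu_{\ell-1}-\mu_\ell|$ has mass at most $D$. Therefore the normalization of $\min(w_\ell,t)\nu_{\ell-1}$ is within $D$ of $\mu_\ell$ in total variation. If $D\le1/2$, then also $\pi(W)\ge1/(2W)$. By Lemma~\ref{lem:sel}, the selected ensemble is then within $e^{-n_\ell}+n_\ell D$ of $\mu_\ell^{\otimes n_\ell}$. For $D>1/2$ this bound is trivial. Its expectation is at most $(2\kappa+2)/\gamma\le\delta/L$.

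\emph{All stages.} Given the data up to $s_{\ell-1}$, the future data are independent of the ensemble. Thus stage $\ell$ acts as a Markov kernel on the pair of past data and ensemble. Markov kernels do not increase total variation distances, so the errors of the stages add up to at most $\delta$. The number $T$ of forward calls is at most $L\lceil8Wn_1\rceil(1+\kappa n_1^\kappa)$. Hence
\[
\log T\le(1+2\theta)\frac H{L-1}+O(\lambda/\theta).
\]

\emph{Parameters.} For $\alpha>1$, take $L=\lceil H\rceil+1$, $\theta=1/2$ and $n_\ell=\lceil\gamma^{\alpha/(\alpha-1)}\rceil$. Then $\lambda=O(\log H)$.

For $\alpha=1$, take $L=\lceil\sqrt{H/\log H}\rceil+1$, $\theta=1/2$ and $n_\ell=\gamma^{L-\ell+1}$. Then $\lambda=O(\sqrt{H\log H})$.

For $\alpha<1$, take $n_L=\gamma$, $n_{\ell-1}=\lceil(\gamma n_\ell)^{1/\alpha}\rceil$ and
\[
L=\Bigl\lfloor\frac{\log H-4\log\log H}{\log(1/\alpha)}\Bigr\rfloor,\qquad \theta=\frac1{\log H}.
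\]
Then $\lambda=O(\alpha^{-L}\log\gamma)=O(H/\log^3H)$. In all three cases $n_1\le e^H$ for large $H$, and the stated bounds follow.
\end{proof}

\begin{remark}\label{rem:time}
Definition~\ref{def:alg} runs the free scheme exponentially often. A reduction that sees a scheme only through its runs cannot be efficient in general. Indeed, regard the scheme of Appendix~\ref{app:lower} as a black box whose internal calls are not charged. A run on $n$ particles can be simulated with $3n^3$ forward calls. Polynomially many runs of polynomial size, together with polynomially many forward calls, would therefore contradict Theorem~\ref{thm:tri}.
\end{remark}

\section{Examples}

\subsection{Gaussian mixtures and exponential families}

Theorem~\ref{thm:free} turns bounds from density estimation into bounds on forward calls. Suppose that each $\mu_s$ is on average within $\varepsilon=\delta/\widetilde O(H)$ of a mixture of $k$ Gaussians on $\R^D$. By \cite{ABHLMP}, $\widetilde O(kD^2/\varepsilon^2)$ samples from any density suffice to estimate it, with high probability, up to $\varepsilon$ plus a constant multiple of its distance to these mixtures. Hence $\widetilde O(kD^2H^5/\delta^3)$ forward calls suffice. The weights, covariances and separation of the components are arbitrary, and components may appear or disappear along the path.

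Suppose instead that each $\mu_s$ is equally close to a known exponential family with $k$ sufficient statistics. The sets on which one member exceeds another have VC dimension at most $k+1$. The minimum distance estimate therefore needs $O(k/\varepsilon^2)$ samples \cite{DL}, which gives $\widetilde O(kH^5/\delta^3)$ forward calls. Such posteriors can have exponentially many separated modes.

\subsection{The role of the assumptions}

Let $\mu_0$ be uniform on $\{1,\dots,k\}$ and $\G(y)=k\,\sigma(y)$ for an unknown permutation $\sigma$. Here $H=O(\log k)$, and the empirical measure is an $(n,1,\sqrt{k/n})$-accurate free scheme. With probability $1-o(1)$ the posterior is concentrated on one hidden point, and finding it takes $\Omega(k)$ calls. So the factor $n$ in Theorem~\ref{thm:free} cannot be replaced by a smaller power of $n$. At the final level $s=1$ a single exact sample suffices. Accuracy at that level alone is therefore not enough.

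With the same prior, let $\G(y)=k$ at one hidden point and $\G(y)=0$ elsewhere. Returning the prior is $(1,1,2/k)$-accurate. For the unlikely datum $\Delta=k$, however, sampling takes $\Omega(k)$ calls. So the average over the data cannot be replaced by a worst case.

\section{Conclusion and Outlook}

Along a homotopy of posteriors, anything that can be learned about the posterior as a distribution from exact samples, at all noise levels, can also be learned from a comparable number of forward calls. This holds for every free enrichment scheme. For interacting schemes, accuracy on exact samples guarantees a polynomial cost exactly for the orders $\alpha>1$. Two questions remain.
\begin{itemize}
\item \textbf{Running time.} Theorem~\ref{thm:free} bounds forward calls only. In view of Remark~\ref{rem:time}, an efficient version has to use the structure of a particular scheme.
\item \textbf{Regular forward models.} The hard instances of Appendix~\ref{app:lower} are oracle constructions. We do not know whether the three regimes also occur for differential equations. We also do not claim that the power $H^3$ in Theorem~\ref{thm:free} is optimal.
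\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

\subsection{Roadmap of the proof}

Let $A_\ell=\{f_\ell\le t_\ell q_\ell\}$ be the set covered at level $\ell$, and let $w_\ell$ be the weight from level $\ell-1$ to level $\ell$. We track the lost mass
\[
x_\ell=
\begin{cases}
\min\bigl(\mu_\ell(A_\ell^c),\tfrac12\bigr), & t_\ell\le128Mc_\ell,\\
\tfrac12, & \text{otherwise.}
\end{cases}
\]
Clearly $x_0=0$. The main step is the recursion
\begin{equation}\label{eq:rec}
\E x_\ell\le\E x_{\ell-1}
+\underbrace{\Prob(w_\ell(Y)>3)}_{\mathrm{(I)}}
+8\,\underbrace{\E\min_{q\in\Q_\ell}d_M(\mu_\ell,q)}_{\mathrm{(II)}}
+\underbrace{2v/m+2e^{-m}}_{\mathrm{(III)}} .
\end{equation}
The coefficient of $\E x_{\ell-1}$ is one, so errors add up and do not multiply. Lemma~\ref{lem:w}(ii) and (iii) give $\mathrm{(I)}\le2\varepsilon$. Since $v\ge1$, the choice of $m$ gives $\mathrm{(III)}\le4\varepsilon$. We bound (II), prove \eqref{eq:rec}, and conclude.

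\subsection{Bounding (II)}

We show that
\begin{equation}\label{eq:II}
\E\min_{q\in\Q_\ell}d_M(\mu_\ell,q)\le4\varepsilon .
\end{equation}
Let $r=f_\ell/c_\ell$. We first claim that $\E\,\mu_\ell(r>W)\le2u$. If $s_\ell\le u^2/V$, this follows from Lemma~\ref{lem:w}(i) and (ii). Otherwise, write $r$ as the product of the weights from $0$ to $u^2/V$ and from $u^2/V$ to $s_\ell$. At $Y$, the first factor exceeds $2$ with probability at most $u$. For the second factor we have $a\le H+K\log(1/u)$. Lemma~\ref{lem:w}(iv) with $\theta=1/2$ shows that it exceeds $e^{2a}u^{-2}\le W/2$ with probability at most $u$. This proves the claim.

Now condition on $Z_\ell$. For the analysis only, go through row $i$ of the pool and accept $\xi_{ij}$ with probability $\min(r(\xi_{ij})/W,1)$. Let $j_i$ be the first accepted index, or $1$ if there is none. Each trial succeeds with probability at most $1/W$. Hence the law of $\xi_{ij_i}$ dominates
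\[
\sum_{j=0}^{P-1}(1-1/W)^j\,\min(r/W,1)\,\mu_0\ \ge\ (1-e^{-P/W})\,\mathbf 1_{\{r\le W\}}\,\mu_\ell .
\]
Since $e^{-P/W}\le u$, this law is within $\mu_\ell(r>W)+u$ of $\mu_\ell$. The rows are independent of each other and of $\omega$. On average, the law of $(\xi_{1j_1},\dots,\xi_{nj_n})$ is therefore within $3nu=3\varepsilon$ of that of an exact ensemble. As $d_M$ takes values in $[0,1]$, the candidate $q$ built from this tuple satisfies $\E\,d_M(\mu_\ell,q)\le4\varepsilon$. This proves \eqref{eq:II}.

\subsection{The recursion}

Put $A'=A_{\ell-1}\cap\{w_\ell\le3\}$. Let $x'=\mu_\ell(E\setminus A')$ if $x_{\ell-1}<1/2$, and $x'=1/2$ otherwise. Apply Lemma~\ref{lem:w}(i) to the measure $\mathbf 1_{\{x_{\ell-1}<1/2\}}\mathbf 1_{A_{\ell-1}^c}\mu_{\ell-1}$. This gives
\begin{equation}\label{eq:xprime}
\E x'\le\E x_{\ell-1}+\mathrm{(I)} .
\end{equation}

Condition on the data up to $s_\ell$, the pool, $\omega$ and all earlier steps. If $x'\ge1/2$, then $x_\ell\le x'$. So assume $x'<1/2$. Then $t_{\ell-1}\le128Mc_{\ell-1}$, and on $A'$ we have
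\[
f_\ell=\frac{c_\ell}{c_{\ell-1}}\,w_\ell f_{\ell-1}\le t_*\,q_{\ell-1},\qquad t_*:=384Mc_\ell .
\]
In Lemma~\ref{lem:sel} we thus have $B\pi(t_*)\ge Bc_\ell\,\mu_\ell(A')/t_*\ge4m$ and $B\pi(64t_*)\le Bc_\ell/(64t_*)=m/8$. Except with probability $2e^{-m}$, it follows that $t_*<\tau\le64t_*$, that is,
\[
2Mc_\ell<t_\ell\le128Mc_\ell .
\]

Condition also on such a value of $\tau$. The selected particles are i.i.d.\ with law $\rho\propto\min(f_\ell,\tau q_{\ell-1})\mu_0$. The minimum equals $f_\ell$ on $A'$, so its integral lies between $c_\ell/2$ and $c_\ell$. Therefore
\begin{equation}\label{eq:sandwich}
\mathbf 1_{A'}\,\mu_\ell\le\rho\le2\mu_\ell .
\end{equation}

For $q\in\Q_\ell$ let $N_q=\{f_\ell>t_\ell q\}$. On this set $Mq\le f_\ell/(2c_\ell)$. Hence $\mu_\ell(N_q)\le2d_M(\mu_\ell,q)$, and so $\rho(N_q)\le4d_M(\mu_\ell,q)$. Let $\hat\rho$ be the empirical measure of the selected particles. Since $1-e^{-1}\ge1/2$,
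\[
\E\exp\bigl(m(\tfrac12\rho(N_q)-\hat\rho(N_q))\bigr)
=\Bigl(e^{\rho(N_q)/2}\bigl(1-(1-e^{-1})\rho(N_q)\bigr)\Bigr)^m\le1 .
\]
There are at most $e^v$ candidates, so Jensen's inequality gives
\[
\E\max_{q\in\Q_\ell}\bigl(\tfrac12\rho(N_q)-\hat\rho(N_q)\bigr)\le v/m .
\]
Step 2 minimizes $\hat\rho(N_q)$, and $A_\ell^c=N_{q_\ell}$. Consequently,
\[
\E\,\rho(A_\ell^c)\le2\min_q\rho(N_q)+2v/m\le8\min_qd_M(\mu_\ell,q)+2v/m .
\]
By \eqref{eq:sandwich}, $x_\ell\le\mu_\ell(A_\ell^c)\le x'+\rho(A_\ell^c)$. Removing the conditioning and using \eqref{eq:xprime} proves \eqref{eq:rec}.

\subsection{Conclusion of the proof}

Summing \eqref{eq:rec} gives $\E x_L\le38L\varepsilon$. The output law $\rho_*$ is proportional to $\min(f_L,t_Lq_L)\mu_0$ and hence dominates $\mathbf 1_{A_L}\mu_*$. Thus $\TV(\rho_*,\mu_*)\le2x_L$ in all cases. If $x_L<1/2$, the acceptance rate is at least $c_L\mu_*(A_L)/t_L\ge1/(256M)$. Both $\E\,\TV(\rho_*,\mu_*)$ and $\Prob(x_L=1/2)$ are at most $76L\varepsilon$.

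Finally, $K\le2H$ implies
\[
L\le2+32Kp^2(\log V+2p)\le CHp^3,\qquad v\le CnH\log(n/\varepsilon).
\]
Only Step 1 makes forward calls, $LB$ in total. The theorem follows. \qed

\section{Proof of the lower bounds in Theorem~\ref{thm:tri}}\label{app:lower}

Let $0<\alpha\le1$, $K=1$, $V=e^{2H}$, $N=\lfloor e^H\rfloor$ and $[N]=\{1,\dots,N\}$. We construct a random forward model that offers an enrichment mechanism. The mechanism occasionally returns a \emph{decoy}, which is a point from a set of negligible mass. Decoys cannot be recognized, and all their descendants are decoys.

\subsection{The forward model}

Let $\Omega$ be a set of $N^5$ \emph{names}, and let $\mu_0$ be uniform on $\Omega$. Choose a uniformly random bijection $y\mapsto(x(y),i(y))$ from $\Omega$ to the set of \emph{labels} $[N]\times[N^4]$. Call $y$ a decoy if $i(y)\le N^2$. Put $\G(y)=x(y)$ on $\Omega$.

A \emph{request} consists of three parts:
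\begin{itemize}
\item a nonempty list $(y_1,x_1),\dots,(y_n,x_n)$ of distinct names with claimed values in $[N]$,
\item an interval $I\subset[N]$ that contains $x_1,\dots,x_n$,
\item an index $k\in[S]$, where $S$ is fixed below.
\end{itemize}
The finite parameter space $E$ consists of the names and the requests. Requests have prior mass zero. A request is \emph{valid} if $x(y_j)=x_j$ for all $j$. Put $\G=0$ on invalid requests.

On a valid request, $\G$ is a number in $(0,1]$ that encodes a name $y'$. Given the bijection, this answer is drawn independently for each request as follows. The value $x(y')$ is uniform on $I$. Independently, a coin with success probability $n^{-\alpha}$ is tossed. If it succeeds, or if some $y_j$ is a decoy, then $i(y')$ is uniform on $[N^2]$. Otherwise $i(y')$ is uniform on the remaining indices. We call $y_1,\dots,y_n$ the \emph{parents} of $y'$.

Call $\G$ \emph{regular} if, for every valid list and interval, the empirical law of the $S$ answers is within $N^{-4}$ of the law just described in total variation. By the law of large numbers, we can choose $S$ so that $\G$ is regular with probability at least $1-1/N$. In all cases $|\G|^2\le V$.

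\subsection{An interacting scheme of order $\alpha$}

Given $(s,z,X_1,\dots,X_n)$, evaluate all $x(X_j)$ and let
\[
I=\bigl\{x\in[N]:\ \sqrt s\,|x-z/s|\le2\sqrt{\log n}\bigr\}.
\]
If the $X_j$ are not distinct or some $x(X_j)\notin I$, return $X_1$. Otherwise, submit this list and $I$ with a uniformly random index $k$. Evaluate $x(y')$ at the answer $y'$, and accept $y'$ with probability $\exp(-s(x(y')-z/s)^2/2)\ge n^{-2}$. Make up to $n^3$ such attempts, and return $X_1$ if all fail. This takes at most $3n^3$ forward calls.

Let $\G$ be regular, let $n\le N$, and let the ensemble be exact. Each pair $(X_j,Z_s)$ has the law of $(Y,Z_s)$, so $\sqrt s\,(x(X_j)-Z_s/s)$ is standard normal. Hence $\E\,\mu_s(x\notin I)\le2/n^2$, and some $x(X_j)$ lies outside $I$ with probability at most $2/n$. Under $\mu_s$, the index $i$ is uniform and independent of $x$. So the ensemble contains a repetition with probability at most $1/n$, and a decoy with probability at most $1/n$.

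Suppose that none of these three events occurs. Replacing the empirical law of the answers by the nominal one changes the output law by at most $n^3N^{-4}\le1/n$. All attempts fail with probability at most $e^{-n}\le1/n$. Under the nominal law, the value $x$ of an accepted answer has its $\mu_s$-law conditioned on $I$. Its index $i$ is independent of $x$ and within $n^{-\alpha}$ of uniform. Altogether,
\[
\E\,\TV(\nu,\mu_s)\le n^{-\alpha}+8/n\le9n^{-\alpha}.
\]

\subsection{What a sampler can see}

Consider a sampler with $T$ forward calls and error at most $0.9$ for every regular $\G$. We may assume $T\le\sqrt N$. The law of $\Delta$ is the same for all $\G$, so $\Delta$ is independent of $\G$. Let $x_0\in[N]$ be nearest to $\Delta$, and put $u(y)=1+|x(y)-x_0|\le N$.

Since $|x(Y)-x_0|\le2|\eta|$, the names that are not decoys and satisfy $u\le7$ have expected posterior mass at least $0.99$ for large $N$. The sampler therefore returns such a name with probability at least $0.09-o(1)$.

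We expose $\G$ gradually. For a name that has not appeared before, a uniform label is drawn when it is queried or returned as the output. If a request contains unseen names, a uniform label is drawn for the first of them only, and the answer is $0$. We call all these names \emph{roots}. For a new valid request whose names have all been seen, the label of the answer is drawn as above and attached to a uniformly chosen unseen name.

This is an exact simulation until one of two accidents happens. Either a drawn label is already in use, or a root created by a request has the claimed value. At most $T+1$ labels are drawn, and each draw gives probability at most $N^{-2}$ to any single label. So an accident has probability at most $(T+1)^2/N^2+T/N=o(1)$. From now on we consider the idealized run in which accidents are ignored.

Let the \emph{view} consist of $\Delta$, the seed of the sampler, all queries and answers, and the values $x$ of all seen names. In the idealized run, the coins have no influence on the view. Let $\mathcal A$ be the set consisting of the output and all its ancestors. Write $n(y)$ for the number of parents of an answer $y$, and let $\Sigma$ be the sum of $n(y)^{-\alpha}$ over all answers in $\mathcal A$. The output can avoid being a decoy only if all the corresponding coins fail. Given the view, this has probability at most $e^{-\Sigma}$.

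Put $\Gamma=400(T+1)$. For any $t>0$, at most $2t$ values $x$ satisfy $1+|x-x_0|\le t$. Hence a root has $u\le N/\Gamma$ with probability at most $2/\Gamma$. For a request, let $U$ be the maximum of $1+|x-x_0|$ on its interval $I$. An answer with $u\le U/\Gamma$ is possible only if $|I|\ge U/2$, so it has probability at most $4/\Gamma$. Thus, with probability at least $0.99$,
\begin{equation}\label{eq:good}
u(y)>N/\Gamma\ \text{ for every root }y,\qquad u(y)<\Gamma u(y')\ \text{ for every parent }y\text{ of an answer }y' .
\end{equation}
Since $0.09>0.01+e^{-5}$, for large $H$ there is a view in which \eqref{eq:good} holds, the output satisfies $u\le7$, and $\Sigma<5$. Fix such a view.

\subsection{Counting ancestors}

Define
\begin{equation}\label{eq:R}
R=\Bigl\lfloor\frac{\log(N/7)}{\log\Gamma}\Bigr\rfloor,\qquad
\mathcal A_j=\{y\in\mathcal A:\ u(y)\le N\Gamma^{-j}\},\qquad m_j=|\mathcal A_j| .
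\end{equation}
Then $T+1\ge m_0\ge\dots\ge m_R\ge1$. By \eqref{eq:good}, for $j\ge1$ every element of $\mathcal A_j$ is an answer whose parents lie in $\mathcal A_{j-1}$.

Fix $1\le j\le R$, let $k=m_{j-1}-m_j$, and order $\mathcal A_j$ by time of appearance. Its $h$-th element has at most $k+h-1$ parents. Hence $k\ge1$, and since $\alpha\le1$,
\[
5>\Sigma\ge\sum_{h=1}^{m_j}\frac1{k+h-1}\ge\log\frac{m_{j-1}}k .
\]
Thus $m_{j-1}-m_j\ge e^{-5}m_{j-1}$. Next, each element of $\mathcal A_j\setminus\mathcal A_{j+1}$ contributes at least $m_{j-1}^{-\alpha}$ to $\Sigma$. It follows that
\begin{equation}\label{eq:count}
\sum_{j=1}^{R-1}\frac{m_j}{m_{j-1}^{\alpha}}\le e^5\sum_{j=1}^{R-1}\frac{m_j-m_{j+1}}{m_{j-1}^{\alpha}}\le C_0:=5e^5 .
\end{equation}
Up to constants, this is the sum that bounded the error of our sampler in the proof of the upper bounds.

\emph{The case $\alpha=1$.} Suppose that $\log T\le\frac12\sqrt{H\log H}$. Then \eqref{eq:R} gives $R\ge(2-o(1))\sqrt{H/\log H}$. The inequality of arithmetic and geometric means, applied to \eqref{eq:count}, yields
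\[
\log(T+1)\ge\log\frac{m_0}{m_{R-1}}\ge(R-1)\log\frac{R-1}{C_0}\ge(1-o(1))\sqrt{H\log H}.
\]
This is a contradiction for large $H$.

\emph{The case $\alpha<1$.} By \eqref{eq:count}, $\log m_j\le\alpha\log m_{j-1}+\log C_0$ for $1\le j<R$. Since $\log m_0\le H$, we obtain
\[
\log m_j\le\alpha^jH+\frac{\log C_0}{1-\alpha}.
\]
Let $j_0=\lceil\log H/\log(1/\alpha)\rceil$. If $j_0<R$, then $m_{j_0}=O(1)$. The integers $m_j$ decrease strictly up to $j=R$, so $R\le j_0+O(1)$ in every case. With \eqref{eq:R} this gives
\[
\log T\ge\frac{H-O(1)}{j_0+O(1)}-O(1)=\bigl(\log(1/\alpha)-o(1)\bigr)\frac H{\log H}.
\]
This completes the proof of Theorem~\ref{thm:tri}. \qed

\section{Weights and selection}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:w}]
Let $h=s'-s$ and $\zeta=Z_{s'}-Z_s=h\G(Y)+\sqrt h\,\xi$. Here $\xi$ is standard normal and independent of $Y$ and $\F_s$. Let $g_y$ be the density of $\mathcal N(h\G(y),hI_K)$. Then $g=\int g_y\,\mu_s(\mathrm dy)$ is the density of $\zeta$ given $\F_s$, and $w(y)=g_y(\zeta)/g(\zeta)$.

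(i) For every $y$ we have $\E[w(y)\mid\F_s]=\int g_y=1$. Fubini's theorem gives the first claim. The second holds because $\mu_{s'}=\mathrm{Law}(Y\mid\F_{s'})$.

For the next two parts, let $Y'$ be a conditionally independent copy of $Y$ given $\F_s$, independent of $\xi$, and put $\Upsilon=\G(Y)-\G(Y')$. Then
\[
\log\frac{g_Y(\zeta)}{g_{Y'}(\zeta)}=\tfrac h2|\Upsilon|^2+\sqrt h\,\langle\xi,\Upsilon\rangle .
\]
For $p\ge1$, convexity of $t\mapsto t^{-p}$ gives
\begin{equation}\label{eq:mom}
\E\,w(Y)^p\le\E\Bigl(\frac{g_Y(\zeta)}{g_{Y'}(\zeta)}\Bigr)^p
=\E\,e^{p(p+1)h|\Upsilon|^2/2}\le\E\,e^{p^2h|\Upsilon|^2}.
\end{equation}

(ii) We have $\mu_{s'}(w>2)\le2\TV(\mu_{s'},\mu_0)$. The mutual information of $Y$ and $Z_{s'}$ is at most $s'V/2$, by comparison with $\mathcal N(0,s'I_K)$. Pinsker's and Jensen's inequalities give the first claim. The second follows from \eqref{eq:mom} with $p=1$ and $|\Upsilon|^2\le4V$.

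(iii) The vectors $\xi_1=(Z_s-s\G(Y))/\sqrt s$ and $\xi_2=(Z_s-s\G(Y'))/\sqrt s$ are each standard normal, and $|\Upsilon|^2\le2(|\xi_1|^2+|\xi_2|^2)/s$. By \eqref{eq:mom} and the Cauchy--Schwarz inequality,
\[
\E\,w(Y)^p\le(1-8p^2h/s)^{-K/2}\le\bigl(1-\tfrac1{2K}\bigr)^{-K/2}\le2 .
\]
Now apply Markov's inequality.

(iv) Let $\tilde g$ be the density of $\mathcal N(hZ_s/s,(hs'/s)I_K)$, and let $\xi'=\sqrt{s/s'}\,\xi-\sqrt{h/s'}\,\xi_1$. Then
\[
\log\frac{g_Y(\zeta)}{\tilde g(\zeta)}=a+\tfrac12\bigl(|\xi'|^2-|\xi|^2\bigr)
=a+\tfrac12\langle\xi'-\xi,\xi'+\xi\rangle .
\]
The Gaussian vectors $\xi'-\xi$ and $\xi'+\xi$ are independent. So the last term has the law of $\sqrt{1-s/s'}$ times the inner product of two independent standard normal vectors. Using $1-t(1-z)\ge z^t$ for $t,z\in(0,1]$, we obtain
\[
\E\Bigl(\frac{g_Y(\zeta)}{\tilde g(\zeta)}\Bigr)^{2\theta}
=e^{2\theta a}\bigl(1-4\theta^2(1-s/s')\bigr)^{-K/2}\le e^{2\theta a+4\theta^2a}.
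\]
Also $\E(\tilde g(\zeta)/g(\zeta))^{2\theta}\le1$ by Jensen's inequality. The Cauchy--Schwarz inequality gives $\E\,w(Y)^\theta\le e^{\theta(1+2\theta)a}$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sel}]
The priorities are i.i.d.\ and have no atoms. Given $\tau$ and the set of selected indices, the selected pairs $(X_i,U_i)$ are independent, each conditioned on $r(X_i)/U_i>\tau$. Integrating out $U_i$ gives the first claim.

The number $J$ of priorities above $t$ is binomial with mean $B\pi(t)$, and $\tau>t$ holds exactly when $J>m$. If $B\pi(t)\ge4m$, Chernoff's bound gives $\Prob(J\le m)\le e^{-9B\pi(t)/32}\le e^{-m}$. If $B\pi(t)\le m/8$, then $\Prob(J\ge m)\le(e/8)^m\le e^{-m}$.
\end{proof}

\end{document}
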